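# A Short Convergence Proof for Kullback–Leibler Divergence Regularized Learning in Contractive Population Games with Delayed Payoffs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the two convergence theorems of Park and Leonard for the Kullback–Leibler Divergence Regularized Learning (KLD-RL) model. They concern continuously differentiable population games that are strictly contractive, or contractive with an interior Nash equilibrium. The payoffs are delayed by a bounded time or, in affine games, low-pass filtered, and the regularization weight must exceed a threshold. We give an elementary, self-contained proof of both theorems that uses no passivity theory. We first show that the regularization parameter has a limit. Its updates then become a vanishing disturbance of a single fixed system. The proof lowers both thresholds by a factor of at least two and gives convergence to one Nash equilibrium. A separate argument extends the theorems, for the same two payoff models, to games that are merely contractive.

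## I. Introduction

Consider populations of agents who revise their strategies in response to payoffs that arrive late. In the KLD-RL model of Park and Leonard [1], each agent follows a logit rule biased toward a reference profile $\theta$. The reference is reset to the current strategy profile whenever a certain test is passed. The main results of [1], Theorems 1 and 2, show that this scheme approaches the Nash equilibrium set in a class of contractive games, provided the regularization weight $\eta$ is large enough.

Most of the work in [1] goes into controlling the motion between resets. One must show that the state settles when $\theta$ is held fixed, and that its excursions shrink as the resets continue. Both steps use passivity, with a storage function that changes at every reset.

We avoid this analysis. The test alone forces $\theta$ to converge. The revision protocol is continuous in $\theta$ up to the boundary of the state space, although the KL divergence is not. We may therefore replace $\theta$ by its limit, at the cost of an error that tends to zero, and the resets disappear from the problem.

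Our contributions are as follows.

- We prove Theorems 1 and 2 of [1] for the unmodified algorithm. Apart from calculus, we use only Pinsker's inequality, Brouwer's theorem, and the existence of a Nash equilibrium.
- The same proof gives convergence to a single equilibrium under weaker conditions on $\eta$. For a bounded delay, it suffices that $\eta$ exceed half the Lipschitz bound of the game, however fast the delay varies. For filtered affine payoffs $Fx+b$, it suffices that $\eta>\frac18\|F-F'\|$.
- In a supplement that the main proof does not use, we adapt an argument of Orabona [15] to dispense with both strict contractivity and the interior equilibrium.

In §II we describe the model, and in §III we compare our argument with earlier work. The main results are in §IV and the supplement is in §V. We conclude in §VI. The longer proofs are in the Appendix.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, a prime denotes transposition, and $o(1)$ is a bounded term that vanishes as $t\to\infty$. Quotients and logarithms of vectors are taken entrywise.

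## II. Problem Description

There are $M$ populations. The state of population $k$ lies in the probability simplex $\mathbb X^k\subset\mathbb R^{n^k}$, and the social state lies in $\mathbb X=\mathbb X^1\times\cdots\times\mathbb X^M\subset\mathbb R^n$. This set has diameter at most $\sqrt{2M}$. We write $\mathrm{int}(\mathbb X)$ for the states whose entries are all positive.

### A. Population Games and Delayed Payoffs

**Assumption 1.** The payoff function $\mathcal F:\mathbb X\to\mathbb R^n$ is continuously differentiable, with $\|\mathcal F\|\le B_{\mathcal F}$ and $\|D\mathcal F\|\le B_{D\mathcal F}$. In particular, it is $B_{D\mathcal F}$-Lipschitz.

**Definition 1.** A state $x^*\in\mathbb X$ is a *Nash equilibrium* if
$$(x^*-z)'\mathcal F(x^*)\ge0\qquad\forall z\in\mathbb X.\tag{1}$$

Every continuous $\mathcal F$ has a Nash equilibrium [3, Ch. 2].

**Definition 2.** The game is *contractive* if
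$$(w-z)'(\mathcal F(w)-\mathcal F(z))\le0\qquad\forall w,z\in\mathbb X,\tag{2}$$
and *strictly contractive* if, in addition, equality forces $w=z$.

The theorems of [1] assume one of the following conditions.

- **(C1)** The game is contractive, and some Nash equilibrium lies in $\mathrm{int}(\mathbb X)$.
- **(C2)** The game is strictly contractive.

The agents observe a payoff vector $p(t)$ produced by one of two payoff dynamics models (PDMs).

*1) Time-dependent delay.* For a continuous function $d$ with values in $[0,B_d]$,
$$p(t)=\mathcal F\big(x(t-d(t))\big),\qquad\text{where } x(t)=x(0)\text{ for }t<0.\tag{3}$$
In [1], $d$ is also differentiable, with $-B_{\dot d}\le\dot d<1$. We do not need this.

*2) Smoothing PDM.* For $\lambda>0$ and any $p(0)\in\mathbb R^n$,
$$\dot p=\lambda\big(\mathcal F(x)-p\big).\tag{4}$$

In both models $p$ is bounded, and $x(t)\to\bar x$ implies $p(t)\to\mathcal F(\bar x)$.

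### B. Strategy Revision and Parameter Update

For $z\in\mathbb X$ and $\theta\in\mathrm{int}(\mathbb X)$, let $\mathcal D(z\|\theta)=z'\ln(z/\theta)$, with $0\ln0=0$. Pinsker's inequality gives $\mathcal D(z\|\theta)\ge\frac12\|z-\theta\|^2$. Conversely, for fixed $z$, we have $\mathcal D(z\|\theta)\to0$ as $\theta\to z$.

The KLD-RL protocol with weight $\eta>0$ is
$$\mathcal T_i^k(\theta,r)=\frac{\theta_i^k\exp(r_i^k/\eta)}{\sum_j\theta_j^k\exp(r_j^k/\eta)}.\tag{5}$$
The denominator is positive even when $\theta$ has zero entries, so $\mathcal T$ is continuous on all of $\mathbb X\times\mathbb R^n$. The social state obeys
$$\dot x(t)=\mathcal T(\theta(t),p(t))-x(t),\tag{6}$$
starting from $x(0)\in\mathbb X$ and a parameter $\theta_0\in\mathrm{int}(\mathbb X)$.

For $w,\theta\in\mathrm{int}(\mathbb X)$, define the continuous function
$$G(w,r,\theta)=\max_{z\in\mathbb X}\,(z-w)'\big(r-\eta\ln(w/\theta)\big)\ \ge0.\tag{7}$$

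**Algorithm 1** (Park and Leonard [1]). Set $\theta\leftarrow x(t)$ whenever
$$G(x(t),p(t),\theta)+\sqrt{2M}\,\beta(t)\le\frac\eta2\,\mathcal D(x(t)\|\theta).\tag{8}$$
For the PDM (3),
$$\beta(t)=B_{D\mathcal F}B_d\sup_{\tau\in[t-B_d,\,t]}\|\dot x(\tau)\|.\tag{9a}$$
For the PDM (4), with any fixed $\gamma\in(0,1)$,
$$\beta(t)=\big(\|p(\gamma t)\|+B_{\mathcal F}\big)\exp(-\lambda(1-\gamma)t)+B_{D\mathcal F}\int_{\gamma t}^t\exp(-\lambda(t-\tau))\|\dot x(\tau)\|\,\mathrm d\tau.\tag{9b}$$

We call a reset an *update* if it changes $\theta$. The update times are $t_1<t_2<\cdots$, and $\theta_l=x(t_l)$. As in [1], trajectories are taken to be defined for all $t\ge0$, with $\theta$ constant between updates. Thus the $t_l$ are finite in number or tend to infinity (see Remark 1). By (6), $x(t)\in\mathrm{int}(\mathbb X)$ for $t>0$.

**Problem 1.** Prove directly that, under (C1) or (C2) and the conditions of [1] on the PDM and on $\eta$, the state $x(t)$ approaches the Nash equilibrium set.

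## III. Literature Review

The proof in [1] extends the fixed-delay analysis of [2] and rests on the passivity framework of [4], [5]. We know of no other proof of its two theorems. It has five main components:

1. weak $\delta$-antipassivity of each PDM, obtained for (4) from Parseval's theorem and a frequency-domain inequality [1, Lemmas 1 and 2];
2. $\delta$-passivity of (6), with an informative storage function, imported from [5];
3. a closed-loop convergence result for fixed $\theta$, whose proof is also imported from [5];
4. a descent argument for the sequence $\theta_l$ [1, Lemma 4, Part I];
5. a second passivity argument that controls $x(t)$ between updates [1, Lemma 4, Part II].

We keep the fourth component and replace the other four by Proposition 1 and the short lemma before it. The error bounds in Lemma 2, the descent inequality (17), and the reason why updates can stop only at an equilibrium are from [1]. We prove them again here.

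The descent argument belongs to the theory of Bregman proximal point methods [6], [7], where (8) resembles the relative error criteria of Solodov and Svaiter. Its standard last step shows that the whole sequence converges to one point. That step is not taken in [1], and our reduction depends on it. Perolat et al. [8] studied repeated KL regularization in monotone games with interior equilibria, solving each regularized game exactly. See also Abe et al. [9].

The tools behind Proposition 1 are also known. Gao and Pavel [10] used the co-coercivity of the logit map, and the Bregman divergence of log-sum-exp as a Lyapunov function, to study score dynamics. The sharp constant in Lemma 1 is classical. Wang [11] derives it by the variance bound we use and applies it to undelayed logit dynamics with affine payoffs. Our treatment of (3) is a limit-superior form of Halanay's argument [12], and our Lyapunov function for (4) is of Lur'e type, as in the Popov criterion [13]. Passing to a limit system is the usual approach to asymptotically autonomous equations [14].

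Our contribution is the reduction of the switched KLD-RL system to one limit system, together with estimates for that system that remain valid on the boundary of $\mathbb X$.

## IV. Convergence to Nash Equilibrium with Delayed Payoffs

In §IV-A we show that the state converges whenever the parameter does. In §IV-B we show that Algorithm 1 makes the parameter converge.

### A. Analysis with a Convergent Parameter

**Lemma 1.** For every $\theta\in\mathbb X$, the map $\mathcal T(\theta,\cdot)$ is the gradient of the convex function
$$\Phi_\theta(r)=\eta\sum_k\ln\sum_i\theta_i^k\exp(r_i^k/\eta).\tag{10}$$
Moreover, for all $r,q\in\mathbb R^n$, the increment $u=\mathcal T(\theta,r+q)-\mathcal T(\theta,r)$ satisfies
$$2\eta\|u\|^2\le u'q.\tag{11}$$

*Proof.* Differentiating once gives $\nabla\Phi_\theta=\mathcal T(\theta,\cdot)$. Differentiating again shows that $\eta\,v'\nabla^2\Phi_\theta(r)v$ is the sum over $k$ of the variance of the entries of $v^k$ under the distribution $\mathcal T^k(\theta,r)$. Each variance is nonnegative and at most $\frac14(\max_iv_i^k-\min_iv_i^k)^2\le\frac12\|v^k\|^2$.

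Hence $\Phi_\theta$ is convex, and $H=\int_0^1\nabla^2\Phi_\theta(r+sq)\,\mathrm ds$ is symmetric with eigenvalues in $[0,\frac1{2\eta}]$. Since $u=Hq$, we get $2\eta\|u\|^2=2\eta\,q'H^2q\le q'Hq=u'q$. ∎

**Proposition 1.** Let $x$ solve (6) with a piecewise constant parameter $\theta(t)\to\bar\theta\in\mathbb X$, and let $\bar x\in\mathbb X$ satisfy
$$\bar x=\mathcal T(\bar\theta,\mathcal F(\bar x)).\tag{12}$$
Then $x(t)\to\bar x$ in each of the following cases.

- **(a)** The PDM is (3), and $\eta>\frac12B_{D\mathcal F}$.
- **(b)** The PDM is (4), $\mathcal F(x)=Fx+b$ is contractive, and $\eta>\frac18\|F-F'\|$.

The proof is in Appendix A.

### B. Parameter Updates and Convergence Guarantee

The term $\beta$ in (8) accounts for the difference between the observed payoff and the true one.

**Lemma 2.** For either PDM, $\|p(t)-\mathcal F(x(t))\|\le\beta(t)$. If $\dot x(t)\to0$, then $\beta(t)\to0$.

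*Proof.* For (3), the bound follows from the Lipschitz property of $\mathcal F$, and the limit is immediate. For (4), the error $v=p-\mathcal F(x)$ solves $\dot v=-\lambda v-D\mathcal F(x)\dot x$, and variation of constants on $[\gamma t,t]$ gives the bound. The limit holds because $p$ is bounded and the integral in (9b) is at most $\lambda^{-1}\sup_{\tau\ge\gamma t}\|\dot x(\tau)\|$. ∎

The next lemma involves no dynamics. Its proof is in Appendix B.

**Lemma 3.** Assume (C1) or (C2). Let $\theta_0,\theta_1,\ldots\in\mathrm{int}(\mathbb X)$, put $\delta_l=\mathcal D(\theta_l\|\theta_{l-1})$, and suppose that
$$G(\theta_l,\mathcal F(\theta_l),\theta_{l-1})\le\frac\eta2\,\delta_l\qquad\forall l\ge1.\tag{13}$$
Then $\sum_l\delta_l<\infty$, and $\theta_l$ converges to a Nash equilibrium.

We can now state the two theorems. They share one proof, given in Appendix C.

**Theorem 1.** Let $\mathcal F$ satisfy Assumption 1 and either (C1) or (C2). Let $x$ and $p$ evolve by (3) and (6), with $\theta$ updated by Algorithm 1 using (9a). If $\eta>\frac12B_{D\mathcal F}$, then $x(t)$ converges to a Nash equilibrium.

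**Theorem 2.** Let $\mathcal F(x)=Fx+b$ satisfy (C1) or (C2). Let $x$ and $p$ evolve by (4) and (6), with $\theta$ updated by Algorithm 1 using (9b). If $\eta>\frac18\|F-F'\|$, then $x(t)$ converges to a Nash equilibrium.

Theorems 1 and 2 of [1] assume $\eta>\frac12B_{D\mathcal F}(2+B_{\dot d})$ and $\eta>\frac14\|F-F'\|$, respectively, and conclude convergence to the equilibrium set. Both are therefore special cases of the statements above.

**Remark 1.** If $B_{\mathcal F}$, $B_{D\mathcal F}$ and $B_d$ are positive, the updates cannot accumulate at a finite time $t_\infty$. Indeed, updates satisfy (13), as shown in Appendix C, so Lemma 3 and (8) would give $\beta(t_l)\to0$. For (9b), this contradicts $\beta(t_l)\ge B_{\mathcal F}\exp(-\lambda t_\infty)$. For (9a), it makes $x$ constant on $(t_\infty-B_d,t_\infty)$, so $\theta$ would stop changing before $t_\infty$.

## V. Extension to Merely Contractive Games

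Conditions (C1) and (C2) are needed only in Lemma 3. Orabona [15] recently gave a boundary argument for the optimistic multiplicative weights method. It bounds the mass on the strategies that are profitable at a limit point by the KL length of a step. In Appendix D we adapt it to (13).

**Proposition 2.** Lemma 3, and hence Theorems 1 and 2, remain true if "(C1) or (C2)" is replaced by "$\mathcal F$ is contractive" and the other hypotheses are kept.

## VI. Conclusions

We proved the two convergence theorems for the KLD-RL model by passing to the limit in the regularization parameter before studying the dynamics. The argument uses the specific form of the PDMs (3) and (4), which are the subject of those theorems. It does not address the abstract antipassive PDMs allowed in the intermediate results of [1], or the distributed implementation described there. It would carry over to any other PDM that has the two properties noted after (4) and satisfies analogues of Proposition 1 and Lemma 2.

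## Appendix

### A. Proof of Proposition 1

Put
$$e=x-\bar x,\qquad q=p-\mathcal F(\bar x),\qquad u=\mathcal T(\bar\theta,p)-\bar x.$$
All three are bounded, and by (12), $u$ and $q$ satisfy (11). Since $p$ is bounded and $\mathcal T$ is uniformly continuous on compact sets, $\mathcal T(\theta(t),p(t))-\mathcal T(\bar\theta,p(t))\to0$. Thus (6) becomes
$$\dot e=u-e+o(1).\tag{14}$$

*Case (a).* Applying in turn variation of constants in (14), inequality (11), and the Lipschitz bound in (3), where $t-d(t)\to\infty$, we obtain
$$\limsup_{t\to\infty}\|e\|\le\limsup_{t\to\infty}\|u\|\le\frac1{2\eta}\limsup_{t\to\infty}\|q\|\le\frac{B_{D\mathcal F}}{2\eta}\limsup_{t\to\infty}\|e\|.$$
Since $B_{D\mathcal F}<2\eta$, it follows that $e\to0$.

*Case (b).* Write $F=S+K$, with $S$ symmetric and $K$ skew-symmetric. By (2), $e'Se\le0$. By hypothesis, $\kappa=\|K\|<4\eta$. Fix $\mu\in(\kappa,4\eta)$ and define
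$$W=\Phi_{\bar\theta}(p)-\Phi_{\bar\theta}(\mathcal F(\bar x))-\bar x'q,\qquad V=\frac W\lambda+\frac12\,e'(\mu I-S)e.$$
The gradient of the convex function $\Phi_{\bar\theta}$ is $\bar x$ at $\mathcal F(\bar x)$ and $\bar x+u$ at $p$. Hence $0\le W\le u'q$, and
$$\frac\mu2\|e\|^2\le V\le\frac{u'q}\lambda+\frac{\mu+\|S\|}2\|e\|^2.\tag{15}$$

The function $V$ does not involve $\theta(t)$, so it is continuous in time and piecewise continuously differentiable. By (4), $\dot W=u'\dot p=\lambda u'(Fe-q)$. With (14) and $e'Ke=0$, this gives
$$\dot V=-u'q+e'Se+(u-e)'Ke+\mu(u-e)'e+o(1).$$
The two cross terms satisfy
$$(u-e)'Ke\le\frac\kappa2\big(\|u-e\|^2+\|e\|^2\big),\qquad\mu(u-e)'e=\frac\mu2\big(\|u\|^2-\|u-e\|^2-\|e\|^2\big).$$
Their sum is at most $\frac\mu2\|u\|^2-\frac{\mu-\kappa}2\|e\|^2$. Using (11) and then (15), we find a constant $c>0$ such that
$$\dot V\le-\Big(1-\frac\mu{4\eta}\Big)u'q-\frac{\mu-\kappa}2\|e\|^2+o(1)\le-cV+o(1).\tag{16}$$
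Therefore $V\to0$, and $e\to0$ by (15). ∎

### B. Proof of Lemma 3

Since $\theta_l'\ln(\theta_l/\theta_{l-1})=\delta_l$, condition (13) says that for all $z\in\mathbb X$,
$$(z-\theta_l)'\mathcal F(\theta_l)+\frac\eta2\delta_l\le\eta\,z'\ln\frac{\theta_l}{\theta_{l-1}}=\eta\big(\mathcal D(z\|\theta_{l-1})-\mathcal D(z\|\theta_l)\big).\tag{17}$$
For every Nash equilibrium $x^*$, (2) and (1) give
$$(x^*-\theta_l)'\mathcal F(\theta_l)\ge(x^*-\theta_l)'\mathcal F(x^*)\ge0.\tag{18}$$
Take $z=x^*$ in (17). The two terms on the left are nonnegative, and the right side telescopes. So both terms are summable in $l$, and $\mathcal D(x^*\|\theta_l)$ is nonincreasing.

Let $\theta_l\to\bar\theta$ along a subsequence. We claim that $\bar\theta$ is a Nash equilibrium.

- Under (C1), choose $x^*\in\mathrm{int}(\mathbb X)$. Since $\mathcal D(x^*\|\theta_l)$ is bounded, $\bar\theta\in\mathrm{int}(\mathbb X)$. Since $\delta_l\to0$, Pinsker's inequality gives $\theta_{l-1}\to\bar\theta$ along the same subsequence. The logarithm in (17) then tends to zero, which leaves $(z-\bar\theta)'\mathcal F(\bar\theta)\le0$ for all $z\in\mathbb X$.
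- Under (C2), note that both inner products in (18) tend to zero. Hence $(x^*-\bar\theta)'(\mathcal F(x^*)-\mathcal F(\bar\theta))=0$, and so $\bar\theta=x^*$.

We may now take $x^*=\bar\theta$. The sequence $\mathcal D(\bar\theta\|\theta_l)$ is nonincreasing and tends to zero along a subsequence. It therefore tends to zero, and $\theta_l\to\bar\theta$. ∎

### C. Proofs of Theorems 1 and 2

*1) Infinitely many updates.* By Lemma 2, the bound on the diameter of $\mathbb X$, and the test (8) at time $t_l$,
$$G(\theta_l,\mathcal F(\theta_l),\theta_{l-1})\le G(\theta_l,p(t_l),\theta_{l-1})+\sqrt{2M}\,\beta(t_l)\le\frac\eta2\delta_l.$$
By Lemma 3, $\theta(t)$ converges to a Nash equilibrium $\bar\theta$. Within each population, the strategies used at $\bar\theta$ earn equal payoffs, so (5) gives $\mathcal T(\bar\theta,\mathcal F(\bar\theta))=\bar\theta$. Proposition 1 with $\bar x=\bar\theta$ yields $x(t)\to\bar\theta$.

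*2) Finitely many updates.* Now $\theta(t)$ eventually equals some $\bar\theta\in\mathrm{int}(\mathbb X)$. The continuous map $z\mapsto\mathcal T(\bar\theta,\mathcal F(z))$ sends the compact convex set $\mathbb X$ into $\mathrm{int}(\mathbb X)$. By Brouwer's theorem, it has a fixed point $\bar x\in\mathrm{int}(\mathbb X)$. Proposition 1 gives $x(t)\to\bar x$. Then $p(t)\to\mathcal F(\bar x)$, so $\dot x(t)\to0$ by (6), and $\beta(t)\to0$ by Lemma 2.

Taking logarithms in (12) shows that the entries of $\mathcal F(\bar x)-\eta\ln(\bar x/\bar\theta)$ are constant within each population. Hence $G(\bar x,\mathcal F(\bar x),\bar\theta)=0$. The left side of (8) thus tends to zero, while the right side tends to $\frac\eta2\mathcal D(\bar x\|\bar\theta)$. If $\bar x\ne\bar\theta$, another update would occur. So $\bar x=\bar\theta$, and the equation $G(\bar x,\mathcal F(\bar x),\bar x)=0$ is exactly the Nash condition (1). ∎

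### D. Proof of Proposition 2

The first paragraph of Appendix B uses only (2), so (17) holds and $\sum_l\delta_l<\infty$. Let $\bar\theta$ be a limit point of $(\theta_l)$. Define
$$g_i^k(w)=\mathcal F_i^k(w)-(w^k)'\mathcal F^k(w),\qquad J=\{(k,i):g_i^k(\bar\theta)>0\}.$$
Since $(z-\bar\theta)'\mathcal F(\bar\theta)=z'g(\bar\theta)$ for $z\in\mathbb X$, it suffices to show that $\theta_l\to\bar\theta$ and that $J$ is empty.

In (17), let $z$ be $\theta_l$ with its $k$th block replaced by the $i$th unit vector. The other blocks contribute at most $\eta\delta_l$ to the right side, so
$$\eta\ln\big(\theta_{l,i}^k/\theta_{l-1,i}^k\big)\ge g_i^k(\theta_l)-\frac\eta2\delta_l.$$
By the continuity of $g$, Pinsker's inequality, and $\delta_l\to0$, there are $\varepsilon>0$, $\rho>1$ and $L$ with the following property. Whenever $l\ge L$ and $\mathcal D(\bar\theta\|\theta_{l-1})<\varepsilon$,
$$\theta_{l,i}^k\ge\rho\,\theta_{l-1,i}^k\qquad\forall(k,i)\in J.\tag{19}$$

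Next, $\delta_l=\sum_{k,i}\theta_{l,i}^k\,h(\theta_{l,i}^k/\theta_{l-1,i}^k)$, where $h(s)=\ln s-1+1/s$ is nonnegative on $(0,\infty)$ and strictly increasing on $[1,\infty)$. So (19) implies $\sum_J\theta_{l,i}^k\le\delta_l/h(\rho)$. For such $l$, (17) with $z=\bar\theta$ and (2) give
$$\mathcal D(\bar\theta\|\theta_l)-\mathcal D(\bar\theta\|\theta_{l-1})\le\frac1\eta(\theta_l-\bar\theta)'\mathcal F(\bar\theta)=\frac1\eta\,\theta_l'g(\bar\theta)\le C\delta_l,$$
where $C=\|g(\bar\theta)\|/(\eta h(\rho))$.

Given $\varepsilon'\in(0,\varepsilon)$, choose $m\ge L$ with $\mathcal D(\bar\theta\|\theta_m)+C\sum_{l>m}\delta_l<\varepsilon'$. By induction, $\mathcal D(\bar\theta\|\theta_l)<\varepsilon'$ for all $l\ge m$. Hence $\theta_l\to\bar\theta$, and (19) holds for all large $l$. A positive coordinate bounded by one cannot grow geometrically forever, so $J$ is empty.

This proves Lemma 3 for every contractive game, and Appendix C then applies unchanged. ∎
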